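# The Sharp Threshold for Clustering with Outlier Features

Claude

*Autonomous unpublished manuscript*

***Abstract*—Robust convex clustering was introduced to recover clusters when some features of the data are outliers. How many outlier features can be tolerated, by this or any other method, was left open. We answer the question for a mixture of k spherical Gaussians with arbitrary centers, n points and d = o(n log n) features. An adversary sees the data, deletes r features and inserts s arbitrary ones. We define an explicit number ρ, which depends only on the centers, log n and r + s. If ρ > 1, a polynomial-time algorithm that does not know the centers recovers every label. If ρ < 1, no method can do so reliably, even one that is given the centers. The threshold holds for each configuration of centers, and for every budget from a single feature to a constant fraction of them. The algorithm sums clipped votes of the features. The best clipping level depends on which features are clean, and we prove a Gaussian inequality showing that adapting to it costs nothing. In contrast, robust convex clustering can be defeated by more than 6d/n outlier features, however it is tuned.**

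## I. Introduction

Clustering is often applied to data with thousands of features, some of which cannot be trusted. A faulty sensor or a contaminated assay affects one feature of every data point. No point is then clean, so methods that discard outlying points do not help. Outlier features can also resemble the best features in the data set while supporting a slightly different partition.

Wang, Gong, Chang, Huang and Zhou [19] addressed this problem with *robust convex clustering* (RCC). It splits the data matrix into a clustering component P and a row-sparse component Q. Their experiments show improved cluster quality. Their theorem bounds the error of the sum P + Q, and so does not say whether the clusters are found. This leaves three questions. How many outlier features can a given cluster structure withstand? Can an efficient algorithm reach that limit? Does RCC reach it?

In this paper we answer these questions for exact recovery in Gaussian mixtures. Without outliers, the distance between the centers governs recovery. With outlier features, it also matters how that distance is spread over the coordinates. We identify the quantity that replaces the distance, prove that it has a sharp threshold, and attain the threshold in polynomial time. No incoherence or boundedness assumption is placed on the centers or the outliers.

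There are three difficulties. First, the outlier features can dominate the spectrum of the data, so spectral initialization fails. Second, the optimal rule clips the influence of each feature at a level determined by the clean centers, which the adversary can disguise. Third, the adversary sees the noise, so sample splitting does not make the estimated centers independent of the points being classified. We handle the first with a leverage-score filter, the second with a max–min test over pairs of clipping levels, and the third with a contraction bound that is uniform over intermediate labelings.

Section II reviews related work. Section III gives the model and the algorithm, and Section IV states the main theorems. Section V computes the threshold in examples and compares it with RCC. Section VI concludes. All proofs are in the Appendix.

## II. Related Work

### A. Convex clustering and exact recovery

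Convex clustering fuses centroids through a sum-of-norms penalty [9]. RCC [19] adds a group lasso component for outlier features. Sun et al. [16] use an entrywise Huber loss and study its breakdown point, which concerns boundedness of the estimate rather than correctness of the labels.

For Gaussian mixtures without outliers, Ndaoud [14] found the exact recovery threshold for two symmetric clusters. Chen and Yang [3] showed that for k equal clusters and unit noise, the minimax threshold for the squared separation is

$$4\Big(1+\sqrt{1+kd/(n\log n)}\Big)\log n,$$

and that a semidefinite program attains it. This matches the known-center value 8 log n precisely when d = o(n log n). Even [7] studies clustering with missing entries.

### B. Robustness

Most robust clustering guarantees concern outlier *points*. For example, Jana, Yang and Kulkarni [12] obtain optimal mislabeling rates when an adversary adds points.

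The closest work on corrupted *coordinates* is by Delgosha, Hassani and Pedarsani [5]. They classify one point from two known Gaussians after an adversary changes some of its coordinates, and locate the critical budget up to logarithmic factors. Clipped likelihood ratios and their least favorable distributions are due to Huber [10]; see [17] for adaptive and subtractive contamination. In these works the nominal distributions are given. Here they must be learned from unlabeled, corrupted data. To our knowledge, no sharp threshold was known for clustering with outlier features.

We borrow several tools. Our filter follows the reweighting principle of [6], and the idea of Steinhardt, Charikar and Valiant [15] that a subspace of dimension O(k) is easier to find robustly than one of dimension k. Random pivots appear in [1]. Contraction of a weighted labeling loss appears in [8], and randomly shifted rounding is used for stability in [11]. Couplings give lower bounds for adversarial classification in [2].

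## III. Clustering with Outlier Features

### A. The model and the robust signal-to-noise ratio

The clean matrix $X\in\mathbb R^{d\times n}$ has independent columns $X_i\sim\mathcal N(\theta_{z_i},I_d)$. The labels $z_i\in\{1,\dots,k\}$ and centers $\theta_1,\dots,\theta_k\in\mathbb R^d$ are unknown. Rows are features.

An adversary who knows $X$, $z$ and $\theta$ deletes at most $r$ rows and inserts at most $s$ arbitrary rows at arbitrary positions. We observe the resulting matrix $Y$. The total budget is

$$h=r+s\ge1.$$

Adding $s$ outlier features is the case $r=0$. Overwriting $s$ features, as the component $Q$ does in [19], is covered by $r=s$. *Exact recovery* means returning the partition defined by $z$.

Throughout, $\xi\sim\mathcal N(0,1)$ has density $\varphi$ and distribution function $\Phi$, and $[x]_c=\max(-c,\min(x,c))$. For $\tau,c\ge0$ define

$$m_c(\tau)=\frac{\tau^2}{8}-\log\mathbb E\cosh\big((\tau|\xi|/2-c)_+\big).\tag{1}$$

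This is the error exponent supplied by a feature whose two cluster means differ by $\tau$, when its vote is clipped at $c$. The *robust signal-to-noise ratio* is $\rho=\rho_{\log n}$, where

$$\rho_L=\min_{a\ne b}\ \sup_{c>0}\ \frac{\sum_{f=1}^d m_c(|\theta_{af}-\theta_{bf}|)}{L+ch}.\tag{2}$$

The term $L=\log n$ pays for the noisiest of $n$ points. The term $ch$ pays for the votes that the adversary controls.

The algorithm takes $Y,k,d,r,s$, a margin $\varepsilon\in(0,1)$, and $L$, which is $\log n$ by default. Its randomness is independent of the data and the adversary.

### B. Initialization

**Filter the features.** Let $K=\lceil10k/\varepsilon\rceil$ and $\nu=2(\sqrt n+\sqrt d)$. Give every row weight $w_f=1$, and write $A=\operatorname{diag}(\sqrt w)Y$. While the $K$th singular value of $A$ exceeds $\nu\sqrt K$:

1. Form the matrix $U$ of the top $K$ left singular vectors, and let $l_f$ be the squared norm of its row $f$.
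2. Replace $w$ by $w-tl$, with the largest $t$ that keeps all weights nonnegative.

Each pass sets a new weight to zero. At the end, let $\hat A$ be a best approximation of $A$ of rank at most $K$.

**Choose pivots.** Let $D(i,j)$ be the Euclidean norm of $\hat A_i-\hat A_j$ after its $s$ largest entries in absolute value are removed. Put $e_0=(L(1+d/n))^{1/4}$. Repeat $k$ times: choose a uniformly random remaining point as a pivot, and set aside all points within $D$-distance $2e_0$ of it. Then label each of the $n$ points by its nearest pivot in $D$.

### C. Refinement by clipped votes

Let $\gamma$ be a sufficiently small constant multiple of $\varepsilon$, with $1/\gamma$ an integer. The candidate clipping levels are

$$\mathcal C=\{c_0e^{j\gamma}:j\in\mathbb Z,\ |j|\le\gamma^{-2}\},\qquad c_0=L/h.$$

For $c_1,c_2>0$, let $c=2c_1c_2/(c_1+c_2)$ be their harmonic mean. The vote of a feature with gap $\tau$ is

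$$\psi_\tau(y)=\big[\tau y/2+\beta(\tau;c_1,c_2)\big]_c.$$

For $c_1\le c_2$ and $\tau>0$, the shift $\beta$ is the unique solution of the monotone equation

$$\log\mathbb E\,e^{-\psi_\tau(\tau/2+\xi)}=-\frac{c}{c_1}\,m_{c_1}(\tau).\tag{3}$$

It is zero when $c_1=c_2$, by (6) below. We set $\beta(\tau;c_2,c_1)=-\beta(\tau;c_1,c_2)$ and $\beta(0;\cdot,\cdot)=0$.

Draw $\omega$ uniformly from $[0,1]$. Let $\langle x\rangle$ be $x$ rounded down to the set $\{e^{\gamma(j+\omega)}:j\in\mathbb Z\}$, with $\langle0\rangle=0$. Split the points into two halves by fair coin flips. Given a labeling $v$ of one half, relabel the other half as follows.

**Estimate the centers.** For each row $f$ and cluster $a$, let $\hat\theta_{af}$ be the midpoint of the set of roots of $\sum_{i:v_i=a}[Y_{fi}-\theta]_1=0$.

**Compare the clusters.** With $\hat\delta=\hat\theta_a-\hat\theta_b$, compute for each point $i$ of the other half

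$$T_{ab}(c_1,c_2)=\sum_f\psi_{\langle|\hat\delta_f|\rangle}\Big(\operatorname{sgn}(\hat\delta_f)\Big(Y_{fi}-\frac{\hat\theta_{af}+\hat\theta_{bf}}2\Big)\Big)-\Big(\frac c{c_1}-1\Big)L.\tag{4}$$

Say that $a$ *beats* $b$ if $\max_{c_1\in\mathcal C}\min_{c_2\in\mathcal C}T_{ab}(c_1,c_2)>0$. Since $T_{ba}(c_2,c_1)=-T_{ab}(c_1,c_2)$, two clusters cannot beat each other. Give $i$ the label that beats all others, or the label 0 if there is none.

Starting from the initial labels of one half, alternate between the halves for $\lceil\log_2n\rceil+1$ updates, and output the final labels. The algorithm uses polynomially many arithmetic operations, singular value decompositions and one-dimensional root computations.

## IV. Theoretical Analysis

In the main theorem, $d$, $r$, $s$ and the centers may vary arbitrarily as $n\to\infty$.

**Theorem 1.** *Fix $k\ge2$, $\pi_0>0$ and $\varepsilon\in(0,1)$.*

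*(i) Suppose that every cluster has at least $\pi_0n$ points, $d=o(n\log n)$, and $\rho\ge1+\varepsilon$. Then the algorithm achieves exact recovery with probability $1-o(1)$ against every adversary. More generally, this holds for any input $L\ge\log n$ such that $d=o(nL)$ and $\rho_L\ge1+\varepsilon$, provided $\log d=o(n)$.*

*(ii) Suppose that $\rho\le1-\varepsilon$, with $d$ arbitrary. For every estimator, even one given the centers, there are a labeling with cluster sizes differing by at most two and an adversary for which exact recovery has probability at most $1/2+o(1)$. If $r=s$, this adversary only overwrites $s$ rows in place.*

Thus for $d=o(n\log n)$, neither ignorance of the centers nor the requirement of polynomial time moves the threshold. Deleting a feature and inserting one cost the same. This range of $d$ is the one in which unknown centers cost nothing even without outliers [3], [14].

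Adaptation to the clipping level rests on the next inequality. Equation (3) chooses the shift to serve one cluster at level $c_1$. The inequality says that the same vote also serves the other cluster at level $c_2$, with no loss.

**Theorem 2.** *For all $\tau\ge0$ and all $c_1,c_2>0$, in either order,*

$$\log\mathbb E\,e^{-\psi_\tau(\tau/2+\xi)}\le-\frac c{c_1}m_{c_1}(\tau),\qquad|\beta(\tau;c_1,c_2)|\le\frac{\tau^2}4.\tag{5}$$

## V. Examples

### A. Explicit thresholds

Below, a *threshold* means that the conclusions of Theorem 1 hold on its two sides, with any fixed relative margin.

**Corollary 1.**

*(a) Let $k=2$, and let every feature have the same fixed gap $\tau>0$. If $\log n=o(d)$ and $\log d=o(n)$, the threshold is*

$$h=(2\Phi(\tau/2)-1)\,d.$$

*(b) Let $k=2$ and $\log n\ll d\ll n\log n$. Let every feature have gap $\tau$, where $d\tau^2=8\mu\log n$ for a fixed $\mu>1$. The threshold is*

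$$h=\sqrt{\frac{d\log n}{2\mu}}\ \sup_{x>0}\frac{\mu\chi(x)-1}{x},\qquad\chi(x)=\int_0^12t\,(2\Phi(x/t)-1)\,dt.$$

*(c) Let $h$ be fixed and $d=o(n\log n)$. Let $\Delta_h$ be the smallest norm of a difference $\theta_a-\theta_b$, $a\ne b$, after its $h$ largest entries in absolute value are removed. The threshold is $\Delta_h^2=8\log n$.*

For example, with $\tau=2$ in (a), every label can be recovered after $0.68d$ outlier features are added, or after 34% of the features are overwritten.

### B. Comparison with robust convex clustering

With the Euclidean fusion norm, RCC solves

$$\min_{P,Q}\ \tfrac12\|Y-P-Q\|_F^2+\alpha_1\sum_{i<j}w_{ij}\|P_i-P_j\|_2+\alpha_2\|Q\|_{2,1},$$

where $\|Q\|_{2,1}$ is the sum of the row norms. Let $w_{ij}$ be any nonnegative, nonincreasing function of $\|Y_i-Y_j\|_2$. This includes the uniform and Gaussian weights used in [19].

**Proposition 1.** *Let $n\ge30$. Take any $X\in\mathbb R^{d\times n}$ and any partition into two equal clusters. If $s>6d/n$, one can insert $s$ rows so that, for all $\alpha_1\ge0$ and $\alpha_2>0$, no RCC solution yields this partition.*

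In the setting of Corollary 1(a), RCC therefore tolerates a fraction $O(1/n)$ of outlier features, while a constant fraction is achievable.

## VI. Conclusion

We determined how many outlier features a Gaussian cluster structure can withstand, for every configuration of centers, and gave a polynomial-time algorithm that reaches the limit. The result is asymptotic. It assumes a fixed number of clusters, spherical noise of known variance, and known budgets. The threshold for weak signals with $d\gtrsim n\log n$ remains open, as does the question of whether a single convex program attains (2).

## Reference

[1] N. Ailon, M. Charikar, and A. Newman. Aggregating inconsistent information: ranking and clustering. *J. ACM*, 2008.

[2] A. N. Bhagoji, D. Cullina, and P. Mittal. Lower bounds on adversarial robustness from optimal transport. *NeurIPS*, 2019.

[3] X. Chen and Y. Yang. Cutoff for exact recovery of Gaussian mixture models. arXiv:2001.01194.

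[4] J. N. Darroch. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.*, 1964.

[5] P. Delgosha, H. Hassani, and R. Pedarsani. Robust classification under $\ell_0$ attack for the Gaussian mixture model. arXiv:2104.02189.

[6] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, and A. Stewart. Robust estimators in high dimensions without the computational intractability. *FOCS*, 2016.

[7] B. Even. Clustering Gaussian mixtures with missing data: computational and statistical thresholds. arXiv:2612.03565.

[8] C. Gao and A. Y. Zhang. Iterative algorithm for discrete structure recovery. *Ann. Statist.*, 2022.

[9] T. D. Hocking, A. Joulin, F. Bach, and J.-P. Vert. Clusterpath: an algorithm for clustering using convex fusion penalties. *ICML*, 2011.

[10] P. J. Huber. A robust version of the probability ratio test. *Ann. Math. Statist.*, 1965.

[11] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. *STOC*, 2022.

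[12] S. Jana, K. Yang, and S. Kulkarni. Adversarially robust clustering with optimality guarantees. arXiv:2306.09977.

[13] K. Jogdeo and S. M. Samuels. Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation. *Ann. Math. Statist.*, 1968.

[14] M. Ndaoud. Sharp optimal recovery in the two component Gaussian mixture model. *Ann. Statist.*, 2022.

[15] J. Steinhardt, M. Charikar, and G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. arXiv:1703.04940.

[16] Q. Sun et al. Resistant convex clustering: how does the fusion penalty enhance resistance? arXiv:1906.09581.

[17] S. Vallinayagam, A. Pensia, and V. Jog. On the sample complexity of robust binary hypothesis testing. arXiv:2605.24741.

[18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[19] Q. Wang, P. Gong, S. Chang, T. S. Huang, and J. Zhou. Robust convex clustering analysis. *ICDM*, 2016.

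## Appendix

"With high probability" means with probability $1-o(1)$. We use two standard bounds [18]. With high probability, a $d\times n$ standard Gaussian matrix has operator norm at most $\nu$, and a matrix with independent centered entries bounded by 2 has operator norm $O(\sqrt n+\sqrt d)$. Constants are absolute in Part A. Afterwards they may depend on $k,\pi_0,\varepsilon$.

### A. Clipped Gaussian variables

Let $\ell=\tau^2/4+\tau\xi/2$. For $\tau>0$ its density is $e^vB(v)$, where $B$ is $e^{-\tau^2/8}$ times the $\mathcal N(0,\tau^2/4)$ density. Since $B$ is even, (1) is equivalent to

$$e^{-m_c(\tau)}=\mathbb E\,e^{-[\ell]_c}.\tag{6}$$

Put $g_c(\tau)=\min(\tau^2,c\tau,c)$. Note that $g_c(t\tau)\le t^2g_c(\tau)$ for $t\ge1$.

**Lemma 1.** *(a) The function $c\mapsto m_c(\tau)$ is concave, nondecreasing and continuously differentiable, with $m_0=0$ and*

$$\min(\tau^2/8,c)-\log2\le m_c(\tau)\le\min(\tau^2/8,c).$$

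*(b) $1-e^{-m_c(\tau)}=\int_0^\tau\frac t4e^{-t^2/8}\,(2\Phi(2c/t)-1)\,dt$.*

*(c) We have $m_c(\tau)\asymp g_c(\tau)$ and $m_c(e^{-\gamma}\tau)\ge e^{-C\gamma}m_c(\tau)$. Moreover,*

$$e^{m_c(\tau)-\tau^2/8}\min(\tau^2,c\tau)\le Cm_c(\tau).\tag{7}$$

*Proof.* (a) The expectation in (1) is a mixture of nonincreasing, log-convex, continuously differentiable functions of $c$, and is at least 1. The other bounds follow from (6) and $e^{-c}\le e^{-[\ell]_c}\le e^{-\ell}+e^{-c}$.

(b) Differentiate the following form of (6) in $\tau$. The terms containing $\varphi$ cancel.

$$e^{-m_c(\tau)}=e^{-c}\Phi\big(\tfrac\tau2-\tfrac{2c}\tau\big)+e^{c}\Phi\big(-\tfrac\tau2-\tfrac{2c}\tau\big)+e^{-\tau^2/8}\big(2\Phi(\tfrac{2c}\tau)-1\big).$$

(c) The odd function $\mu\mapsto\mathbb E[\mu+\tau\xi/2]_c$ has derivative at most $\min(1,2c/\tau)$. Hence

$$|\mathbb E[\mu+\tau\xi/2]_c|\le\min(|\mu|,\ 2c|\mu|/\tau,\ c).\tag{8}$$

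Jensen's inequality and (8) give $m_c\le g_c$. By (b), $m_c(\tau)\gtrsim\min(\tau,1)\min(\tau,1,c)$. This proves $m_c\gtrsim g_c$ for $\tau\le1$. For $\tau>1$, combine it with the lower bound in (a).

The left side of (7) is at most $\min(\tau^2,c\tau)$, so it remains to show that it is $O(c)$. This is clear if $\tau^2\le16c$. Otherwise $m_c\le\tau^2/16$, and the left side is at most $c\tau e^{-\tau^2/16}\le2c$. Finally, (b) and (7) give $\tau\,\partial_\tau m_c\le Cm_c$, which integrates to the remaining claim. □

**Lemma 2.** *Let $\psi(y)=[\tau y/2+\mu]_c$.*

*(a) The function $x\mapsto\log\mathbb Ee^{-\psi(x+\xi)}$ is nonincreasing and $\min(\tau,c)$-Lipschitz.*

*(b) If $\tau\le A$, $|\mu|\le\tau A$ and $|t|\ge1$, then $\log\mathbb Ee^{t\psi(\xi)}\le Ct^2g_c(A)$.*

*Proof.* (a) Let $Q$ be the law of $\xi$ tilted by $e^{-\psi(x+\xi)}$. The derivative equals $-\mathbb E_Q\psi'\in[-\tau/2,0]$. By integration by parts it also equals $\mathbb E_Q\xi$. A tilt whose exponent has range of length $2c$ has relative entropy at most $c^2/2$. Hence $(\mathbb E_Q\xi)^2\le2\,\mathrm{KL}(Q\,\|\,\mathcal N(0,1))\le c^2$.

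(b) By (8), $|\mathbb E\psi|\le2g_c(A)$. The centered log moment generating function is at most $\min(t^2\tau^2/8,\ t^2c^2/2,\ 2|t|c)$, by Gaussian concentration, Hoeffding's lemma and boundedness respectively. Now use $\min(A^2,c^2)\le cA$. □

### B. Proof of Theorem 2

Fix $\tau>0$ and $c_1<c_2$, with harmonic mean $\bar c$. The cases $\tau=0$ and $c_1=c_2$ follow from (6). In this part $c>0$ is a variable. Define

$$U=\min(2c,(t-\ell)_+),\qquad\lambda(t,c)=c^{-1}\log\mathbb Ee^U.$$

As $t$ runs over $\mathbb R$, $\lambda$ increases smoothly from 0 to 2. Let $t(\lambda,c)$ be its inverse. Since $U=c-[\ell+c-t]_c$,

$$\log\mathbb Ee^{-[\ell+\beta]_c}=c\,(\lambda(c-\beta,c)-1).$$

Put $\lambda_j=\lambda(c_j,c_j)=1-m_{c_j}(\tau)/c_j$. Concavity of $m_c$ gives $\lambda_1\le\lambda_2$. Equation (3) says that $\bar c-\beta=t(\lambda_1,\bar c)$. The inequality for the reversed order says that $\bar c+\beta\le t(\lambda_2,\bar c)$. So we must prove

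$$t(\lambda_1,\bar c)+t(\lambda_2,\bar c)\ge2\bar c.\tag{9}$$

**Notation.** Let $F$ be the distribution function of $\ell$. For $t+t'=2c$, set

$$P=e^{-t}(1-F(t)),\qquad q=\int_{-t'}^tB,\qquad p=e^{t'}F(-t'),\qquad N=P+q+p.$$

Then $c\lambda=t+\log N$. A prime denotes the same quantity with $t$ and $t'$ exchanged, and $q'=q$. Define also

$$\Gamma=q+p+p',\qquad x=\frac{2p-\lambda N}{q},\qquad J=c\,(2\Gamma-\lambda N-\lambda'N')=cq\,(2+x+x').$$

Implicit differentiation gives $\partial_\lambda t=cN/q$ and $\partial_ct=-x$. We need three facts.

*Fact 1: $N,N'\ge\Gamma$.* Indeed, $N-\Gamma=P-p'=\int_t^\infty(e^{v-t}-e^{t-v})B(v)\,dv\ge0$.

*Fact 2: $J>0$.* Let $\mathrm{KL}>0$ be the relative entropy of the law of $\ell$ tilted by $e^U$. Then

$$N\cdot\mathrm{KL}=\int_{-t'}^t(t-v)B(v)\,dv+2cp-c\lambda N.$$

Add the primed identity. The integrals of $vB(v)$ cancel, which gives $J=N\cdot\mathrm{KL}+N'\cdot\mathrm{KL}'$.

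*Fact 3: $x$ and $x'$ are not both positive.* By symmetry assume $t\le t'$, so that $t'>0$. The function

$$j(v)=e^{-v}F(v)=\int_0^\infty e^{-y}B(v-y)\,dy$$

is log-concave. Since $B$ is even and unimodal, $j(t')\ge j(-t')=p$. Thus $j\ge p$ on $[-t',t]$. Using $j'=B-j$ for the derivative of $j$, we get

$$c\lambda N\ge N(1-e^{-c\lambda})=N-e^{-t}=\int_{-t'}^tj\ge2cp.$$

Hence $x\le0$.

**Reduction to a mixed derivative.** For $\lambda,\lambda'\in[\lambda_1,\lambda_2]$, consider

$$G(c)=t(\lambda,c)+t(\lambda',c)-2c.$$

We have $G(c_1)\ge0\ge G(c_2)$. At any zero, the derivative of $G$ is $-(2+x+x')<0$ by Fact 2. So $G$ has a unique zero $c(\lambda,\lambda')$, which is smooth and symmetric, and $G>0$ to its left.

Let $u=1/c(\lambda,\lambda')$. We will show that $\partial_\lambda\partial_{\lambda'}u\ge0$. Integrating over the square $[\lambda_1,\lambda_2]^2$ then gives $2u(\lambda_1,\lambda_2)\le1/c_1+1/c_2$. This means $c(\lambda_1,\lambda_2)\ge\bar c$, which proves (9).

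**The mixed derivative.** Differentiating $G=0$ gives $\partial_\lambda u=-N/J$ and $\partial_{\lambda'}c>0$. It therefore suffices to show that $J/N$ is nondecreasing in $c$ along a curve of constant $\lambda$. On this curve $\dot t=-x$ and $\dot t'=2+x$, where the dot denotes $d/dc$. In the coordinates $(t,t')$,

$$\partial_tN=-P,\qquad\partial_{t'}N=p,\qquad\partial_t\Gamma=p',\qquad\partial_{t'}\Gamma=p.$$

Since $J=(t+t')\Gamma-N(t+\log N)-N'(t'+\log N')$, it follows that

$$\partial_tJ=c(2p'+P\lambda-p'\lambda'),\qquad\partial_{t'}J=c(2p+P'\lambda'-p\lambda).$$

Consequently $\dot N=N(x+\lambda)$, and

$$\dot J/c=-\lambda N(x+\lambda)+2x(p-p')+4p+\lambda'x(N'-q)+2\lambda'P'.$$

Subtract $(x+\lambda)(2\Gamma-\lambda N-\lambda'N')$, and use $qx=2p-\lambda N$ and $qx'=2p'-\lambda'N'$. The result is

$$\mathcal D:=\frac Nc\,\frac{d}{dc}\frac JN=\lambda\lambda'(N+N')+2\lambda(N-\Gamma)+2\lambda'(N'-\Gamma)-2qxx'.$$

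By Fact 2, $2\ge\lambda'N'/\Gamma$ and $2\ge\lambda N/\Gamma$. By Fact 1 we may insert these bounds in the second and third terms. This gives

$$\Gamma\mathcal D/2\ge\lambda N\cdot\lambda'N'-xx'q\Gamma.$$

If $xx'\le0$, the right side is nonnegative. Otherwise $x,x'\in(-2,0)$ by Facts 2 and 3, and the right side equals

$$4pp'-pqx'(2+x)-p'qx(2+x')\ge0.$$

This proves the first inequality of (5) in both orders.

In particular $\mathbb Ee^{-[\ell\pm\beta]_{\bar c}}\le1$. Jensen's inequality gives $\mathbb E[\ell\pm\beta]_{\bar c}\ge0$, and hence $\tau^2/4\pm\beta\ge0$. □

### C. The initial labeling

Assume the hypotheses of Theorem 1(i), with general $L$. For a pair $a\ne b$, write $\tau_f=|\theta_{af}-\theta_{bf}|$ and $M(c)=\sum_fm_c(\tau_f)$. By Lemma 1, $M(c)$ is nondecreasing and $M(c)/c$ is nonincreasing.

Replace $c$ by the next point of $\mathcal C$ above it, or by $\max\mathcal C$ if there is none. The ratio $M(c)/(L+ch)$ drops by a factor of at most $e^\gamma$ inside the range of the grid, and at most $1+e^{-1/\gamma}$ outside it. By Lemma 1(c) and the choice of $\gamma$, each pair therefore has a level $c_{ab}\in\mathcal C$ with

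$$W_{ab}:=\sum_fm_{c_{ab}}(e^{-\gamma}\tau_f)\ge(1+\varepsilon/2)(L+c_{ab}h).\tag{10}$$

Write $g=g_{c_0}$. All levels used by the algorithm are within a constant factor of $c_0$, so $W_{ab}\asymp\sum_fg(\tau_f)$.

Set $W_{aa}=0$ and $W_{a0}=L$. The *loss* of a labeling $v$ of any set of points is $\mathcal L(v)=\sum_iW_{z_iv_i}$. Each wrong label costs at least $L$.

**Lemma 3.** *With high probability, after renaming the clusters, the initial labeling has loss at most $C_0(n+d)$.*

*Proof.* Let $\mathcal G$ be the set of clean rows that survive in $Y$. Assume that the noise matrix has norm at most $\nu$.

In a pass of the filter, $U=AV\Sigma^{-1}$, where $V$ and $\Sigma$ hold the top $K$ right singular vectors and values. Thus $U_{\mathcal G}$ is a matrix of rank at most $k$ plus one of norm at most $K^{-1/2}$. Also $\|U_{\mathcal G}\|\le1$. It follows that $\sum_{f\in\mathcal G}l_f\le k+1$, while $\sum_fl_f=K$. The inserted rows can lose total weight at most $s$. So the rows of $\mathcal G$ lose total weight at most

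$$s\,\frac{k+1}{K-k-1}\le\frac{\varepsilon s}4.$$

Since $m_c(\tau)\le\min(\tau^2/8,c)$, (10) shows that for every set $S$ of at most $s$ rows,

$$\sum_{f\in\mathcal G\setminus S}w_f\tau_f^2\ge8\big(W_{ab}-c_{ab}(r+s+\varepsilon s/4)\big)\ge\varepsilon W_{ab}.\tag{11}$$

Consider the matrix with columns $(\hat A_i)_{\mathcal G}-(\sqrt{w_f}\,\theta_{z_if})_{f\in\mathcal G}$, and let $e_i$ be its column norms. It has rank at most $K+k$ and norm at most $\nu(\sqrt K+1)$. Hence $\sum_ie_i^2\le C(n+d)$. Removing the inserted rows gives the first bound below, and (11) gives the second:

$$D(i,j)\le e_i+e_j\quad(z_i=z_j),\qquad D(i,j)\ge\sqrt{\varepsilon W_{z_iz_j}}-e_i-e_j\quad(z_i\ne z_j).$$

Call $i$ *accurate* if $e_i\le e_0$. Since $1+d/n\ll e_0^2\ll L$, all but $o(n)$ points are accurate. An accurate pivot sets aside all accurate points of its own cluster and no other accurate point. So with high probability the $k$ pivots are accurate and lie in distinct clusters.

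If a point $i$ is then assigned to $b\ne z_i$, the two bounds give $e_i\ge\frac12\sqrt{\varepsilon W_{z_ib}}-e_0\ge\frac14\sqrt{\varepsilon W_{z_ib}}$. Squaring and summing proves the lemma. □

### D. Proof of Theorem 1(i)

Condition on a split in which each half contains at least $\pi_0n/3$ points of every cluster. This holds with high probability.

Call a labeling $v$ of a half $I$ *admissible* if $\mathcal L(v)\le C_0(n+d)$. Such a labeling has $o(n)$ wrong labels. Let $\hat\theta(v)$ be the center estimates computed from all $d$ rows of the clean matrix $X$. On surviving rows they equal the algorithm's estimates, because each row is treated separately.

**Lemma 4.** *There are a deterministic sequence $\eta\to0$ and an event of high probability, depending only on the columns in $I$, on which every admissible $v$ and all $a,b$ satisfy*

$$\max_fe_f\le\eta,\qquad\sum_fg(e_f)\le\eta^3L,$$

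*where now $e_f=|\hat\theta_{af}(v)-\theta_{af}|+|\hat\theta_{bf}(v)-\theta_{bf}|$.*

*Proof.* Fix $a$. Let $R$ be the matrix with entries $[X_{fi}-\theta_{af}]_1$, $i\in I$, minus their means. With high probability $\|R\|\le C(\sqrt n+\sqrt d)$. By Hoeffding's inequality and $\log d=o(n)$, the following also hold with high probability for all $f$:

- At least $\pi_0n/10$ points of cluster $a$ in $I$ have $|X_{fi}-\theta_{af}|<1/2$.
- The sum of $[X_{fi}-\theta_{af}]_1$ over the points of cluster $a$ in $I$ is $O(\sqrt{n\log(nd)})$.

Let $S_f=\sum_{i:v_i=a}[X_{fi}-\theta_{af}]_1$. Uniformly over $f$ and admissible $v$, we have $S_f=o(n)$. Within distance $1/2$ of $\theta_{af}$, the estimating function decreases with slope at least $\pi_0n/20$. Therefore

$$|\hat\theta_{af}-\theta_{af}|\le C|S_f|/n=o(1).$$

Moreover,

$$\frac{|S_f|}n\le\frac{|(R\mathbf 1_{v=a})_f|}{n}+\frac1n\sum_{i:v_i=a}\min(|\theta_{z_if}-\theta_{af}|,1).$$

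Let $\mathcal H(y)$ equal $y^2$ on $[0,c_0]$ and $2c_0y-c_0^2$ beyond. It is convex and satisfies $g(y)\le\mathcal H(y)\le y^2$, $\mathcal H(2y)\le4\mathcal H(y)$ and $\mathcal H(\min(y,1))\le2g(y)$. Apply $\mathcal H$ to the last display, use Jensen's inequality on the second term, and sum over $f$:

$$\sum_fg(|\hat\theta_{af}-\theta_{af}|)\le C\,\frac{\|R\|^2+\mathcal L(v)}n\le C(1+d/n)=o(L).$$

It remains to let $\eta$ tend to zero slowly enough. □

Call a feature *borderline* for a pair $(a,b)$ if $\tau_f>0$ and $\log\tau_f$ lies within $2\eta$ of $\gamma(\mathbb Z+\omega)$. This has probability at most $4\eta/\gamma$. By Markov's inequality we may fix $\omega$ such that, for every pair,

$$\sum_{f\text{ borderline}}g(\tau_f)=o(W_{ab}).\tag{12}$$

**Step 1: ideal votes.** Fix a point $i$ with $z_i=a$, a cluster $b\ne a$, and $c_2\in\mathcal C$. Take $c_1=c_{ab}$ and write $W=W_{ab}$. Let

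$$y_f=\operatorname{sgn}(\theta_{af}-\theta_{bf})\Big(X_{fi}-\frac{\theta_{af}+\theta_{bf}}2\Big)\sim\mathcal N(\tau_f/2,1),$$

with $\operatorname{sgn}(0)=1$. Define the ideal votes

$$\psi_f^*=\psi_{\langle\tau_f\rangle}\big(y_f-\eta\min(\tau_f,1)\big).$$

They do not depend on any estimated labeling. Theorem 2, Lemma 2(a) and $\min(\tau,1)\min(\tau,c)\le g_c(\tau)$ give

$$\log\mathbb E\exp\Big(-\sum_f\psi_f^*\Big)\le-\frac c{c_1}W+C\eta W.$$

Let $\kappa>0$ be $\varepsilon/12$ times the minimum of $c/c_1$ over $\mathcal C^2$. It depends only on $\varepsilon$. By Markov's inequality,

$$\sum_f\psi_f^*\ge\frac c{c_1}W-L-2\kappa W\tag{13}$$

fails with probability at most $e^{-(1+\kappa)L}$. Since $L\ge\log n$, with high probability (13) holds for all $i,b,c_2$.

**Step 2: estimated votes.** Condition on the columns of the half not containing $i$, on the event of Lemma 4. Fix an admissible labeling $v$ of that half. Let $\hat\psi_f$ be the summand of (4), computed from $X$ and $\hat\theta(v)$.

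Call $f$ *regular* if $\tau_f>0$, $e_f\le\eta\tau_f$, and $f$ is not borderline. For a regular feature, the estimated sign and rounded gap are correct, and the midpoint is off by at most $\eta\min(\tau_f,1)$. Hence $\hat\psi_f\ge\psi_f^*$. For the other features, Lemma 4 and (12) give

$$\sum_{f\text{ irregular}}g(\tau_f+e_f)\le\frac4{\eta^2}\sum_fg(e_f)+4\sum_{f\text{ borderline}}g(\tau_f)=o(W).$$

Put $Z=\sum_{f\text{ irregular}}(\psi_f^*-\hat\psi_f)$. By the bound on $\beta$ in (5), Lemma 2(b) applies to both votes with $A=\tau_f+e_f$. Independence across features and the Cauchy–Schwarz inequality give $\log\mathbb Ee^{7Z/\kappa}\le o(W)$. Thus, uniformly in $v$,

$$\Pr(Z>\kappa W)\le e^{-6.5W}.\tag{14}$$

Each deleted or inserted row changes (4) by at most $c$. So if (13) holds and $Z\le\kappa W$, then for every action of the adversary, by (10),

$$T_{ab}(c_1,c_2)\ge\frac c{c_1}(W-L-c_1h)-3\kappa W\ge\frac c{c_1}\cdot\frac{\varepsilon W}3-3\kappa W>0.\tag{15}$$

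**Step 3: uniform contraction.** Let $V_i(v)$ be the largest $W_{z_ib}$ over those $b$ for which $Z>\kappa W_{z_ib}$ for some $c_2$. Let it be zero if there is no such $b$.

On the event (13), the new label of $i$ costs at most $V_i(v)$. Indeed, a wrong label $b\ne0$ means that $z_i$ did not beat $b$, so $V_i\ge W_{z_ib}$ by (15). The label 0 means that $z_i$ failed to beat some cluster, so $V_i\ge L$.

For fixed $v$, under the conditioning of Step 2, the variables $V_i(v)$ are independent. By (14), for large $n$,

$$\mathbb Ee^{4V_i}\le1+n^{-2},\qquad\Pr(V_i>0)\le n^{-2}.$$

Hence $\Pr\big(\sum_iV_i(v)>\mathcal L(v)/2\big)\le2e^{-2\mathcal L(v)}$. Every wrong label costs at least $\log n$, so

$$\sum_{v:\,\mathcal L(v)>0}e^{-2\mathcal L(v)}\le(1+kn^{-2})^n-1=o(1).$$

For the correct labeling, all $V_i$ vanish with probability at least $1-1/n$.

Thus, with high probability, an update in either direction at least halves the loss, simultaneously for all admissible labelings and all actions of the adversary. By Lemma 3 the initial labeling is admissible, with loss $o(nL)$. After $\lceil\log_2n\rceil$ updates the loss is below $L$, and is therefore zero. One more update labels the other half correctly. □

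### E. Proof of Theorem 1(ii)

**Lemma 5.** *Suppose that for some $a\ne b$ and fixed $\varepsilon'>0$ there are random vectors $x^a,x^b$ that differ in at most $h$ coordinates, and whose laws have densities $O(n^{1-\varepsilon'})$ relative to $\mathcal N(\theta_a,I)$ and $\mathcal N(\theta_b,I)$ respectively. Then the conclusion of Theorem 1(ii) holds.*

*Proof.* Consider the following planted experiment. Choose a point $i$ uniformly. Label the other $n-1$ points uniformly at random, subject to fixed cluster sizes differing by at most one, and draw their columns from the model. Let $X^a$ and $X^b$ be the matrices obtained by placing $x^a$ or $x^b$ in column $i$. A fair coin chooses $z_i\in\{a,b\}$, and we set $X=X^{z_i}$.

The two matrices differ in a set $S$ of at most $h$ rows. Form $Y$ from their common rows, together with $\min(s,|S|)$ rows of $S$ from each matrix. Then $Y$ arises from either matrix by at most $r$ deletions and $s$ insertions. If $r=s$, we may instead split $S$ into two parts of size at most $s$ and take one part from each matrix. In both cases $Y$ does not depend on the coin. So any estimator succeeds with probability at most $1/2$.

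Given $z$, the point $i$ is uniform in the enlarged cluster. The density of $X$ relative to the model is therefore an average of $\Theta(n)$ independent variables of mean one, each $O(n^{1-\varepsilon'})$. Its variance is $O(n^{-\varepsilon'})$, so the two laws of $X$ are within $o(1)$ in total variation.

Let the real adversary draw $Y$ from its conditional law given $(z,X)$ in the planted experiment, and do nothing where the planted density vanishes. The success probability, averaged over $z$, is at most $1/2+o(1)$. The same bound then holds for some $z$. □

We now construct the vectors. Let $L=\log n$, and choose a pair with

$$M(c)\le(1-\varepsilon)(L+ch)\quad\text{for all }c.\tag{16}$$

After translating and reflecting coordinates, feature $f$ has density $p_f^\pm(y)=\varphi(y\mp\tau_f/2)$ in the two clusters. Write $\ell_f(y)=\tau_fy/2$. By (6), the following are probability densities:

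$$q_f^\pm=p_f^\pm\,e^{m_c(\tau_f)\mp[\ell_f]_c}=e^{m_c(\tau_f)-\tau_f^2/8}\,\varphi\,e^{\pm(\ell_f-[\ell_f]_c)}.$$

By (1), their total variation distance is

$$e^{m_c(\tau_f)-\tau_f^2/8}\,\mathbb E\sinh\big((\tau_f|\xi|/2-c)_+\big)=\partial_cm_c(\tau_f).$$

Couple $y_f^\pm\sim q_f^\pm$ maximally, independently over $f$. The number $H$ of disagreements is a sum of independent Bernoulli variables with mean $M'(c)$. If such a sum has an integer mean, that mean is both a median [13] and a mode [4].

If $M'(0)\le h$, take $c=0$, so that $q_f^\pm=p_f^\pm$. Adding Bernoulli variables to raise the mean to $h$ shows that $\Pr(H\le h)\ge1/2$. Conditioning on this event gives the vectors for Lemma 5.

Otherwise, since $M$ is bounded, concave and continuously differentiable, we can choose $c$ with $M'(c)=h$. Concavity gives $ch\le M(c)$, so (16) implies $M(c)\le L/\varepsilon$.

The event $(1-\varepsilon)h\le H\le h$ has probability bounded below by a positive constant. For $h\ge4/\varepsilon^2$, the median property and Chebyshev's inequality give probability at least $1/4$. For smaller $h$, the mode property and Markov's inequality give $\Pr(H=h)\ge1/(4h+2)$.

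At a disagreement, $\ell_f(y_f^+)>c$ and $\ell_f(y_f^-)<-c$. Hence

$$\sum_f\log\frac{q_f^\pm}{p_f^\pm}(y_f^\pm)=M(c)-cH\mp E,\qquad E=\sum_{f:\,y_f^+=y_f^-}[\ell_f(y_f^+)]_c.$$

The common part $\min(q_f^+,q_f^-)$ is even and at most $e^{m_c(\tau_f)-\tau_f^2/8}\varphi$. So the contributions of the features to $E$ are independent and centered, and (7) gives

$$\mathbb EE^2\le\sum_fe^{m_c(\tau_f)-\tau_f^2/8}\min(\tau_f^2,c^2)\le CM(c)=O(L).$$

With probability bounded below, we therefore have both $(1-\varepsilon)h\le H\le h$ and $|E|\le\varepsilon L/2$. On this event, (16) shows that both log-likelihood ratios are at most $(1-\varepsilon/2)L$. Conditioning on it gives vectors that satisfy Lemma 5 with $\varepsilon'=\varepsilon/2$. □

### F. Proofs for Section V

*Proof of Corollary 1.* (a) As $c\downarrow0$, the ratio $m_c(\tau)/c$ increases to $2\Phi(\tau/2)-1$. Hence $\rho\le(2\Phi(\tau/2)-1)d/h$, which gives impossibility. For recovery, take a small fixed $c$ and $L=\max(\log n,d/\sqrt n)=o(d)$.

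(b) Here $\tau\to0$. Lemma 1(b) gives $m_c(\tau)=(1+o(1))\,\tau^2\chi(2c/\tau)/8$, uniformly in $c$. Thus

$$\rho=(1+o(1))\sup_{x>0}\frac{\mu\chi(x)}{1+xh\sqrt{2\mu/(d\log n)}}.$$

The supremum is strictly decreasing in $h/\sqrt{d\log n}$, and equals one at the stated value.

(c) Let $L=\log n$. By Lemma 1(b) for bounded $\tau$, and Lemma 1(a) for large $\tau$, we have $m_c(\tau)\ge(1-o(1))\min(\tau^2/8,c)$ uniformly in $\tau$ as $c\to\infty$.

Suppose $\Delta_h^2\ge8(1+\varepsilon)L$. For a given pair, let $\tau_*$ be the $(h+1)$th largest gap, and take $c=\max(\sqrt L,\min(\tau_*^2/8,2L))$. Then

$$M(c)\ge(1-o(1))\big(h(c-\sqrt L)+(1+\varepsilon)L\big),$$

so $\rho\ge1+\varepsilon/(2h+1)-o(1)$.

Suppose instead that $\Delta_h^2\le8(1-\varepsilon)L$, and take the minimizing pair. On the $h$ largest gaps, draw $y_f^\pm$ from $p_f^\pm$. On the other coordinates, take $y_f^+=y_f^-\sim\mathcal N(0,1)$. Both log-likelihood ratios are $\mathcal N(\Delta_h^2/8,\Delta_h^2/4)$, so both are at most $(1-\varepsilon/2)L$ with high probability. Condition on this event and apply Lemma 5. □

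*Proof of Proposition 1.* Let the clusters be $C_1\ni1$ and $C_2$. Insert $s$ copies of the row $(B,0,\dots,0)$, where the number $B$ exceeds all row norms and all pairwise column distances of $X$. Then $w_{1j}\le w_*$ for all $j\ne1$, where $w_*$ is the smallest weight between two points other than 1.

Suppose a solution $P$ has one column value on $C_1$ and a different value on $C_2$. Let $u$ be the unit vector along the first value minus the second, and put $R=Y-P-Q$. The optimality conditions are:

- Each row $R_{f\cdot}$ is the projection of $Y_{f\cdot}-P_{f\cdot}$ onto the ball of radius $\alpha_2$.
- Each column is $R_i=\alpha_1\sum_jw_{ij}u_{ij}$, where $u_{ij}=-u_{ji}$, $\|u_{ij}\|\le1$, and $u_{ij}=u$ for $i\in C_1$, $j\in C_2$.

Let $\Omega\ge\frac n2(\frac n2-1)w_*$ be the total weight between the clusters. Then

$$\sum_{i\in C_1}R_i=-\sum_{i\in C_2}R_i=\alpha_1\Omega u.$$

It follows that $\langle R_{f\cdot},P_{f\cdot}\rangle\ge0$, and so $\langle Y_{f\cdot}-P_{f\cdot},P_{f\cdot}\rangle\ge0$, for every row. Hence $\|Y_{f\cdot}-P_{f\cdot}\|\le B$ and $\|R_{f\cdot}\|\le B_0:=\min(\alpha_2,B)$.

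For an inserted row, the same inequality gives $BP_{f1}\ge\frac n2P_{f1}^2$. So $P_{f1}\le2B/n$ and $R_{f1}\ge B_0(1-2/n)$. On the other hand, $2\alpha_1\Omega\le\sqrt n\,\|R\|_F\le B_0\sqrt{n(d+s)}$. Therefore

$$B_0\Big(1-\frac2n\Big)\sqrt s\le\|R_1\|\le\alpha_1(n-1)w_*\le2B_0\,\frac{n-1}{n-2}\sqrt{\frac{d+s}n}.$$

For $n\ge30$ this gives $s\le5(d+s)/n$, and hence $s\le6d/n$, a contradiction. □
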